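# Dynamic Oracles for Ambiguous Annotations: Disagreement Replaces the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic oracles protect a sequential model from exposure bias when every input has one correct annotation. When annotators can disagree, this protection is lost. With an exact edit distance oracle and a perfect classifier, Dagger can incur loss $n/3$ on outputs of length $n$, although any two annotations are at most two edits apart.

This paper gives a way of training with a dynamic oracle that works for every metric loss and every distribution of annotations. Let $D$ be the expected loss between two annotations of the same input. With one parameter set in proportion to $D$, the expected test loss is at most $(1+\varepsilon)D+O_\varepsilon(D\,R_{\rm act}+R_{\rm crit})$, where $R_{\rm act}$ and $R_{\rm crit}$ are the excess training losses of two next-step predictors. The length of the output does not appear.

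We prove that the product of disagreement and excess loss is necessary, up to a factor $\log^2 n$, for a broad class of training and decoding schemes. We also exhibit metric losses for which no choice of oracle rescues purely on-policy training.

## 1 Introduction

Parsers, taggers and speech recognizers commonly build their output one action at a time, and there are two standard ways to supervise them. A *static oracle*, also known as teacher forcing, shows the model only the gold sequence. The model never sees its own errors, and a single one can ruin the rest of the output. A *dynamic oracle* names a best next action after any prefix, so that Dagger (Ross et al., 2011) can train the model on the prefixes it actually produces.

Teichmann and Venant (2021) showed how to derive dynamic oracles generically from finite state machines. They had two uses in mind: recovering from errors, and learning under ambiguity, for instance from several annotators. Their construction answers the question of how to compute the oracle. We ask whether an oracle can serve both uses at once.

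### 1.1 The Problem Dynamic Oracles Leave Open

Suppose that three annotators transcribe the same periodic signal and disagree only about where it starts:

$$100100\ldots100,\qquad 010010\ldots010,\qquad 001001\ldots001 .$$

Each training example carries one of these annotations, chosen at random. The loss is the edit distance, so copying any one annotator costs at most two edits.

A model trained by Dagger follows the majority of the three oracles. After any number of zeros, two of them ask for another zero. The model therefore outputs only zeros and misses a third of the signal. More data cannot help, since this model is already the best possible classifier of its training examples.

A static oracle has the opposite weakness. It teaches the model to pick an annotator and stay with that choice, but it teaches nothing about prefixes that no annotator would produce. We need a model that commits to an annotator and can also give up a commitment that has gone wrong.

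### 1.2 Contribution

We train an *actor* to follow the oracle of a single random annotation, starting from an earlier prefix. We train a *critic* to predict the oracle's costs on the model's own prefixes. When the predicted costs exceed a budget, the actor starts afresh from the current prefix. The method needs one annotation per example and the same order of oracle work as Dagger.

The table compares the guarantees. Here $D$ is the disagreement between annotators, $R$ denotes excess training loss, and $\mathcal L_{\max}$ is the largest possible loss, typically of order $n$.

| Training | Expected test loss |
|---|---|
| Static oracle | $O(D+\mathcal L_{\max}R)$ |
| Dagger with an exact oracle | can be $n/3$ with $D\le2$ and $R=0$ |
| Oracle with restarts (Theorem 1) | $O(D+D\,R_{\rm act}+R_{\rm crit})$ |

Disagreement thus takes the place of the horizon as the price of a prediction error. The leading term can be brought down to $(1+\varepsilon)D$, which is almost the loss of a further annotator. Theorem 1 assumes no noise model and no bound on the damage that one action can do. Theorems 2 and 3 treat unknown disagreement and long documents.

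Theorem 4 shows that the product $D\cdot R$ cannot be avoided, even with other oracles, auxiliary prediction tasks or search at test time. It also shows that training only on the model's own prefixes can give loss $\Omega(n/\log n)$ with $D\le 2$ and $R\le 1/n$, whatever oracle is used.

## 2 Formal Background

We first describe problems with several annotations and then the two standard ways of learning them. The three transcriptions above serve as our running example.

**General Notation** For sequences, $\alpha\le\beta$ means that $\alpha$ is a prefix of $\beta$, $\alpha\bullet\beta$ is concatenation, and $\langle\rangle$ is the empty sequence. We write $\alpha_{\le t}$ for the first $t$ elements of $\alpha$, or all of $\alpha$ if $t\ge|\alpha|$. For $a,b\ge0$ let

$$d(a,b)=a\ln(a/b)-a+b,$$

with $d(0,b)=b$, and $d(a,0)=\infty$ for $a>0$. From $\ln t\le t-1$ we get

$$(\sqrt a-\sqrt b)^2\le d(a,b),\qquad d(a,b)\le (a-b)^2/b\quad(b>0).\tag{1}$$

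For distributions, $\mathrm{KL}(p\|p')=\sum_y d(p(y),p'(y))$. Its binary case is $\mathrm{kl}(a,b)=d(a,b)+d(1-a,1-b)$.

### 2.1 Problems with Several Annotations

We fix an input and omit it from the notation. All models may depend on it.

Let $O$ be a finite set of actions and $\tau\subseteq O^*$ the set of admissible outputs, each of length at most $n$. We count stopping as an action, so no member of $\tau$ is a prefix of another. A *prefix* is a prefix of a member of $\tau$, and it is *open* if it is not in $\tau$. The set $s(\alpha)$ contains the actions that extend $\alpha$ to another prefix.

Each $\beta\in\tau$ has an interpretation $[\![\beta]\!]$ in a set $Y$. The loss $\mathcal L$ is a metric on $Y$. Examples are the edit distance, the Hamming loss, and the number of wrong or missing constituents. The F-score $F$ is covered through the Jaccard distance $2(1-F)/(2-F)$, which has the same oracles as $1-F$ and is within a factor two of it.

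The annotation $g$ is drawn from an arbitrary distribution $P$ on $\{[\![\beta]\!]\mid\beta\in\tau\}$.

**Definition 1** (Risk and Disagreement). The *risk* of a model with random output $\beta$, independent of $g$, is $J=\mathbb E\,\mathcal L([\![\beta]\!],g)$. The *disagreement* is $D=\mathbb E\,\mathcal L(g,g')$ for independent $g,g'\sim P$.

By the triangle inequality, $D$ is at most twice the smallest achievable risk.

**Definition 2** (Costs and Oracles). The *value* of a prefix and the *cost* of an action are

$$V_g(\alpha)=\min_{\beta\in\tau,\ \alpha\le\beta}\mathcal L([\![\beta]\!],g),\qquad A_g(\alpha,o)=V_g(\alpha\bullet o)-V_g(\alpha)\ge0 .$$

A *dynamic oracle* selects an action of cost zero for every $g$ and open $\alpha$. We fix one, and write $\gamma_g(\sigma)\in\tau$ for the result of following it from the prefix $\sigma$. The *mean value* and *mean cost* are $V=\mathbb E_gV_g$ and $A=\mathbb E_gA_g$.

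We have $V(\langle\rangle)=0$, and $V$ never decreases along a sequence. The risk of an output is the sum of the mean costs of its actions. Theorem 1 uses the metric only through the following lemma.

**Lemma 1.** *Every prefix $\sigma$ satisfies $\mathbb E_gV(\gamma_g(\sigma))-V(\sigma)\le D$. If $\sigma$ is open, then $\min_oA(\sigma,o)\le D$.*

*Proof.* Since $\gamma_g(\sigma)$ is an optimal completion for $g$, we have $\mathcal L([\![\gamma_g(\sigma)]\!],g')\le V_g(\sigma)+\mathcal L(g,g')$. Averaging over $g$ and $g'$ gives the first claim. The first action of the completion has mean cost at most $V(\gamma_g(\sigma))-V(\sigma)$, which gives the second. □

So following one random annotator is cheap from *any* prefix. The trouble in our example comes from consulting the annotators anew at every step.

### 2.2 Learning Set-Up

A training scheme turns annotations into examples for a predictor. The *regret* of the predictor is its expected total training loss on the examples from one annotation, minus that of the best of all predictors. Unlike the training loss itself, regret can vanish when the labels are noisy. We want bounds on risk in terms of regret that hold for every model.

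For static oracles, such a bound follows from a standard change of measure, of the kind used by Foster et al. (2024).

**Lemma 2.** *If $0\le f\le M$, then $\sqrt{\mathbb E_{p'}f}\le\sqrt{\mathbb E_pf}+\sqrt{M\,\mathrm{KL}(p\|p')}$.*

*Proof.* Write $\sqrt{fp'}=\sqrt{fp}+\sqrt f(\sqrt{p'}-\sqrt p)$, take Euclidean norms, and apply (1). □

Let $p$ be the law of $\gamma_g(\langle\rangle)$ and $p'$ the law of the model's output. With logarithmic loss, the regret of static oracle training is $R=\mathrm{KL}(p\|p')$. Taking $f=V$ gives

$$\sqrt J\le\sqrt D+\sqrt{\mathcal L_{\max}R}.\tag{2}$$

The next statement records how both standard schemes fail. Part (a) is the familiar compounding of errors (Ross and Bagnell, 2010).

**Proposition 1.** *Let $\tau=Y=\{0,1\}^n$ with $3\mid n$, and let $\mathcal L$ be the edit distance.*

*(a) With a static oracle, $D=0$ and $R=\ln2$ are compatible with $J=n/2$.*

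*(b) Let $P$ be uniform on the three rotations of $(001)^{n/3}$, so that $D\le2$. For every dynamic oracle, always choosing the most probable oracle action gives $J=n/3$. So does always choosing the action of least mean cost.*

*Proof.* For (a), let $g=0^n$, and let the model toss a coin and repeat the outcome $n$ times.

For (b), fix a rotation $g$ and $t<n$. Let $k$ be the number of ones in $g_{\le t}$. An alignment of $0^t\bullet\beta\in\tau$ with $g$ aligns $0^t$ with some $g_{\le j}$, and $\beta$ with the rest of $g$. The first part costs at least $k$. Indeed, if $j\ge t$, there are at least $k$ unmatched ones, and if $j<t$, at most $t-k$ of the $t$ zeros can be matched. The second part is free only if $j=t$ and $\beta$ is the rest of $g$.

Hence the optimal completion is unique, and the oracle must choose $g_{t+1}$. The other action costs exactly one. Since $g_{t+1}=0$ with probability $2/3$, both rules output $0^n$, which is at distance $n/3$ from each rotation. □

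The two rules in (b) have zero regret for Dagger and for its cost-sensitive variant (Ross and Bagnell, 2014), when the prefixes come from the model.

## 3 Oracles with Restarts

The actor $\phi(o\mid\sigma,\alpha)$ is a distribution on $s(\alpha)$. Besides the current prefix $\alpha$, it sees an *anchor* $\sigma\le\alpha$, which marks the last restart. The critic $\psi(\alpha,o)\ge0$ estimates $A(\alpha,o)$. Figure 1 shows how they are used with a budget $B>0$.

> **Decoding**
> 1. Set $\alpha\leftarrow\langle\rangle$, $\sigma\leftarrow\langle\rangle$ and $\mathit{spent}\leftarrow0$.
> 2. While $\alpha$ is open, draw a *proposal* $o\sim\phi(\cdot\mid\sigma,\alpha)$.
>    - If $\mathit{spent}+\psi(\alpha,o)\le B$, add $\psi(\alpha,o)$ to $\mathit{spent}$ and append $o$ to $\alpha$.
>    - Otherwise *cut*: append an action minimizing $\psi(\alpha,\cdot)$ instead, then set $\sigma\leftarrow\alpha$ and $\mathit{spent}\leftarrow0$.
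>
> The steps taken with one anchor form a *segment*. Its *end* $e$ is the position at which it is cut, or $\infty$ if it is not cut.
>
> **Training on an annotation $g$**
> 1. Run the decoder, which does not see $g$.
> 2. For each open prefix $\alpha$ of the output and each $o\in s(\alpha)$, charge the critic the Poisson loss $\psi(\alpha,o)-A_g(\alpha,o)\ln\psi(\alpha,o)$.
> 3. For each segment, with anchor $\sigma$ and end $e$, let $\gamma=\gamma_g(\sigma)$. For $|\sigma|<t\le\min(e,|\gamma|)$, charge the actor $-\ln\phi(\gamma_t\mid\sigma,\gamma_{\le t-1})$.

Figure 1: Decoding and training with restarts.

The actor receives at most one label per position. With a single segment these would be the labels of a static oracle. With segments of length one they would be those of Dagger.

Since the run is independent of $g$, the best predictors are

$$\psi^*=A,\qquad \phi^*(o\mid\sigma,\alpha)=\Pr\big(\alpha\bullet o\le\gamma_g(\sigma)\ \big|\ \alpha\le\gamma_g(\sigma)\big),$$

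regardless of which models produced the run. Let $\zeta\in\tau$ be sampled from the actor, starting at $\sigma$ and never cutting. Let $\kappa_\sigma(t)=\mathrm{KL}(p\|p')$, where $p$ is the law of $\gamma_g(\sigma)_{\le t}$ and $p'$ the law of $\zeta_{\le t}$. By the chain rule, $\kappa_\sigma$ is nondecreasing and the two regrets are

$$R_{\rm act}=\mathbb E\sum_{\text{segments}}\kappa_\sigma(e),\qquad R_{\rm crit}=\mathbb E\sum_{\alpha,o}d\big(A(\alpha,o),\psi(\alpha,o)\big).$$

The second sum runs over the pairs in step 2 of training.

**Theorem 1.** *For every metric loss, annotation distribution, actor and critic, and every positive budget $B\ge8D$,*

$$\sqrt J\le\sqrt{(1+8D/B)\,D}+9\sqrt{B\,R_{\rm act}+R_{\rm crit}}.$$

This has the form of (2), with the budget in place of $\mathcal L_{\max}$. For $D>0$, $0<\varepsilon\le1$ and $B=8D/\varepsilon$, squaring gives

$$J\le(1+\varepsilon)^2D+\frac{162}{\varepsilon}\Big(\frac{8D}{\varepsilon}R_{\rm act}+R_{\rm crit}\Big).$$

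In our example, perfect models pick one rotation, copy it, and never cut.

The idea of the proof is that a cut is evidence of regret. By Lemma 1, a random annotator rarely exhausts the budget. So if cuts are likely, either the actor is unlike the annotators or the critic is wrong. The difficulty is that the actor is trained only up to the end of the model's own segment. We therefore compare the two at the median of that end.

### 3.1 A Single Segment

Assume both regrets are finite, and condition on the run up to the start of a segment with anchor $\sigma$. We take its proposals to be the actions of $\zeta$, so $e$ is a function of $\zeta$. We use the following quantities.

- $W$ is the total mean cost of the actions output in the segment.
- $\rho$ is the sum of $d(A(\alpha,o),\psi(\alpha,o))$ over the prefixes $\alpha$ at which the segment makes a proposal and all $o\in s(\alpha)$.
- $\mu=\min_oA(\alpha,o)$ at the prefix $\alpha$ where a proposal is rejected, and $\mu=0$ if there is no cut.
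- $q=\Pr(e<\infty)$ is the probability of a cut.
- $a=\mathbb E\,\kappa_\sigma(e)$ and $z=Ba+\mathbb E\rho$.
- $t^*$ is the least $t\in\mathbb N\cup\{\infty\}$ with $\Pr(e\le t)\ge1/2$.
- $X(\beta)=V(\beta_{\le t^*})-V(\sigma)$ and $\Delta=\mathbb E_gX(\gamma_g(\sigma))$.

Note that $\Pr(e\ge t^*)\ge1/2$. By Lemma 1, $\mu\le D$ and $\Delta\le D$.

**Lemma 3.** *For every $B>0$:*

*(a) $W\le2B+2\mu+8\rho$;*

*(b) $Bq\le4\Delta+12z$;*

*(c) if $B\ge8D$, then $\sqrt{\mathbb EW}\le\sqrt D+7\sqrt z$.*

*Proof.* We start with one inequality for each model. For any set $F$ of pairs counted in $\rho$, (1) and the triangle inequality give

$$\Big|\sqrt{\textstyle\sum_FA}-\sqrt{\textstyle\sum_F\psi}\,\Big|\le\sqrt\rho.\tag{3}$$

Since $\Pr(e\ge t^*)\ge1/2$, we have $\kappa_\sigma(t^*)\le2a$. Lemma 2 then gives, for every $M>0$,

$$\sqrt{\mathbb E\min(X(\zeta),M)}\le\sqrt\Delta+\sqrt{2Ma}.\tag{4}$$

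(a) Let $S$ be the total mean cost of all proposals in the segment, including a rejected one. Let $\hat W$ be the sum of $\psi$ over the actions output. The action chosen at a cut has no larger $\psi$ than the rejected proposal, so (3) gives $\sqrt{\hat W}\le\sqrt S+\sqrt\rho$. It also has no larger $\psi$ than the action attaining $\mu$, so

$$\sqrt{\hat W}\le\sqrt{B+(\sqrt\mu+\sqrt\rho)^2}\le\sqrt{B+\mu}+\sqrt\rho .$$

Both bounds also hold when there is no cut. One more use of (3) yields

$$\sqrt W\le\sqrt{\min(S,B+\mu)}+2\sqrt\rho,\tag{5}$$

and (a) follows by squaring.

(b) Let $q^*$ be the probability that $e$ is finite and at most $t^*$. If $t^*=\infty$, then $q^*=q$. Otherwise $q^*\ge1/2$. In both cases $q\le2q^*$.

On this event, $S\le X(\zeta)$ and the sum of $\psi$ over the proposals exceeds $B$. By (3), $\sqrt B\le\sqrt{\min(X(\zeta),B)}+\sqrt\rho$ there. Taking $L^2$ norms and using (4) and Cauchy–Schwarz,

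$$\sqrt{Bq^*}\le\sqrt\Delta+\sqrt{2Ba}+\sqrt{\mathbb E\rho}\le\sqrt\Delta+\sqrt{3z}.\tag{6}$$

Hence $Bq\le2Bq^*\le4\Delta+12z$.

(c) Suppose first that $t^*=\infty$. Then $S\le X(\zeta)$ always. As $B+\mu\le9B/8$, (5) and (4) give

$$\sqrt{\mathbb EW}\le\sqrt D+\tfrac32\sqrt{Ba}+2\sqrt{\mathbb E\rho}\le\sqrt D+7\sqrt z .$$

Suppose next that $t^*$ is finite. Then $q^*\ge1/2$ and $\sqrt\Delta\le\frac12\sqrt{B/2}$, so (6) gives $B\le24z$. By (5),

$$\sqrt{\mathbb EW}\le\sqrt D+\sqrt B+2\sqrt{\mathbb E\rho}\le\sqrt D+7\sqrt z.\qquad\square$$

### 3.2 A Complete Run

*Proof of Theorem 1.* Let $R=BR_{\rm act}+R_{\rm crit}$, and let $K$ be the expected number of segments. Whether the $j$-th segment exists is decided before it starts. In an expected sum over segments, we may therefore replace each term by its conditional expectation at the start of its segment. Writing $\bar W$ for that of $W$, we obtain

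$$J=\mathbb E\sum\bar W,\qquad R=\mathbb E\sum z,\qquad K-1\le\mathbb E\sum q .$$

The last relation holds because every segment except possibly the final one is cut.

By Lemma 3(b), $B(K-1)\le4DK+12R$. As $B\ge8D$, this gives $K-1\le(8D+24R)/B$, and so

$$DK\le(1+8D/B)\,D+3R.$$

By Lemma 3(c) and Minkowski's inequality for the measure $\mathbb E\sum$,

$$\sqrt J\le\sqrt{DK}+7\sqrt R\le\sqrt{(1+8D/B)\,D}+(\sqrt3+7)\sqrt R.\qquad\square$$

**Online learning.** The targets $\phi^*,\psi^*$ do not move during training, so the no-regret argument of Ross et al. (2011) applies. Let the inputs be random, with $D\le B/8$ for each. In every round, run Figure 1 on a fresh example. Give an online learner $B$ times the actor's loss plus the critic's loss.

Suppose that over $N$ rounds its expected loss exceeds that of some fixed pair of models by at most $\mathrm{Reg}_N$. Suppose also that, on the same examples, the expected loss of this pair exceeds that of $(\phi^*,\psi^*)$ by at most $\eta$ per round. Then the average expected value of $R$ is at most $\eta+\mathrm{Reg}_N/N$. Theorem 1 implies $J\le4D+162R$, so the models of a uniformly chosen round have expected risk at most

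$$4\,\mathbb ED+162\,(\eta+\mathrm{Reg}_N/N).$$

**Oracle computation.** Suppose the loss is the weight computed by a transducer, as it is for the edit distance. The second construction of Teichmann and Venant (2021) then yields the values $V_g(\alpha)$. If their composed transducer has $M$ states and $|O|$ is constant, it takes time $O(M^2)$ to extend a prefix by one action, after $O(M^3)$ preprocessing. We extend prefixes along the output and along the truncated completions, which add at most $n$ actions in total. One example therefore costs $O(M^3+nM^2)$, the same bound as for Dagger.

### 3.3 Choosing the Budget

Disagreement varies between inputs and may be unknown. When single actions have bounded cost, the budget can be drawn at random, in the spirit of the restart schedules of Luby et al. (1993). In our example one can take $u=1$ below.

**Theorem 2.** *Suppose all costs $A_g(\alpha,o)$ are at most $u>0$, and let $k=\lceil\log_2 8n\rceil$. Give each segment an independent budget $2^Iu$, where $I\in\{0,\ldots,k\}$ and $\Pr(I\ge i)=2^{-i}$ for $0\le i\le k$. Then*

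$$J=O\big(k\,[(D+u)(1+R_{\rm act})+R_{\rm crit}]\big).$$

*Proof.* Since $D\le nu$, there is a smallest available budget $B^*\ge8D$. It satisfies $B^*\le16D+u$ and is drawn with probability at least $u/(2B^*)$. Let $K^*$ be the expected number of segments with this budget. Then $uK\le2B^*K^*$.

Put $R=B^*R_{\rm act}+R_{\rm crit}$. Summing Lemma 3(b) over these segments gives $B^*(K^*-1)\le4DK^*+12R$. Hence $B^*K^*\le2B^*+24R$.

The mean budget is $(k+2)u/2$, and $\mu\le u$. Summing Lemma 3(a) over all segments gives

$$J\le(k+4)uK+8R_{\rm crit}\le2(k+4)(2B^*+24R)+8R_{\rm crit}.\qquad\square$$

In a long document, $D$ itself grows with the length. Only the disagreement within one sentence then needs to multiply the regret.

**Theorem 3.** *Suppose $\tau$ is a product of separately interpreted blocks of fixed lengths, and $\mathcal L$ is a sum of one metric per block. The annotations of different blocks may be dependent. Let $b>0$ be the largest disagreement of a single block. With $B=8b$,*

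$$J=O(D+b\,R_{\rm act}+R_{\rm crit}).$$

*Proof.* Values are sums over blocks, and an optimal completion is optimal in each block. So the proof of Lemma 1 applies to each block, and $\mu\le b$.

Let $D_t$ be the disagreement of the block starting at position $t$, or zero if there is none. Then $\sum_tD_t=D$. Counting the block in progress at $\sigma$ separately,

$$\Delta\le b+\sum_{|\sigma|<t\le t^*}D_t\le b+2\,\mathbb E\sum_{|\sigma|<t\le e}D_t .$$

The ranges $|\sigma|<t\le e$ of different segments are disjoint. With $R=BR_{\rm act}+R_{\rm crit}$, Lemma 3(b) gives $B(K-1)\le4bK+8D+12R$. Hence $BK\le2B+16D+24R$. By Lemma 3(a), $J\le(2B+2b)K+8R_{\rm crit}$. The claim follows because $b\le D$. □

## 4 Limits of Oracle Training

A different oracle or a more elaborate decoder might seem able to replace $D\cdot R$ by $D+R$. We now rule this out for generic methods. Let $\tau=Y=\{0,1\}^n$, with the identity as interpretation.

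**Definition 3** (Reduction). A *reduction* has a countable set of *questions* $c$, each with two functions $w_c,f_c:Y\to[0,1]$. An annotation $g$ supplies an example for $c$ with weight $w_c(g)$, whose label is 1 with probability $f_c(g)$. A *model* $h$ assigns a probability $h(c)$ to every question.

A run of the reduction does not see $g$. It may toss coins and adaptively read at most $Q\ge1$ values of $h$. It returns an output and multiplicities $a_c\ge0$ such that $\sum_ca_cw_c(g)\le T$ for every $g$. The regret of $h$ is its excess logarithmic loss,

$$R=\mathbb E\sum_ca_c\,\mathbb E_P[w_c]\;\mathrm{kl}(p_c,h(c)),\qquad p_c=\frac{\mathbb E_P[w_cf_c]}{\mathbb E_P[w_c]},$$

where terms of weight zero are omitted. The reduction is *on-policy* if every $w_c$ is identically 1.

Thus $T$ bounds the number of labels per annotation and $Q$ the number of model calls. The questions may depend on the loss in any way, and computation is unlimited.

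Dagger on the model's own prefixes is an on-policy reduction, for any oracle, exact or not. So is regression on costs, followed by any search. Static oracles, fixed action chunks and model-independent noise injection are also reductions. Schemes that call the model on prefixes depending on $g$, such as Dagger with a constant mixing rate, are not covered.

When costs lie in $\{0,1\}$, Figure 1 is a reduction with $Q=T=3n$. Its actor questions $(\sigma,\alpha)$ have weight $\mathbf 1[\alpha\le\gamma_g(\sigma)]$, and its critic questions have weight 1. Since $d\le\mathrm{kl}$, we have $R_{\rm act}+R_{\rm crit}\le R$. For $D\le2r$ with $r\ge1$, Theorem 1 with $B=16r$ therefore gives $J=O(r(1+R))$.

**Theorem 4.** *Let $n\ge20$ and $1\le r\le\ell\le n$ be integers. There is a metric on $\{0,1\}^n$, with all costs in $\{0,1\}$, such that the following holds. For every reduction there are an annotation distribution and a model with*

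$$D\le2r,\qquad J\ge\frac{rn}{16\ell},\qquad R=O\Big(\frac T\ell\,\log n\,\log(Qn)\Big).$$

*If the reduction is on-policy, the last bound can be replaced by $R\le16\,T\sqrt n\,2^{-\ell/2}$.*

Take $T=O(n)$ and $Q$ polynomial in $n$, and write $x=n/\ell$. Then regret $O(x\log^2n)$ is compatible with risk $\Omega(rx)$, for $x$ ranging from 1 to $n/r$. This matches the upper bound up to the factor $\log^2n$. For on-policy reductions with polynomial $T$, take $r=1$ and let $\ell$ be a large multiple of $\log n$. This gives $D\le2$, $R\le1/n$ and $J=\Omega(n/\log n)$.

In the proof, annotations are perturbations of a hidden string, and the perturbations are spread over $\ell$ scales of entropy. Each question is sensitive to only a few of these scales. A model can then conceal the hidden string at little cost in regret.

We need two lemmas. Addition of strings is modulo two, and $U$ is the uniform distribution. The first lemma is the standard existence of small-bias sets (Naor and Naor, 1993; Alon and Roichman, 1994).

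**Lemma 4.** *For each $j\ge1$ there is a list $Z_j$ of $2^j$ strings such that, for every $F:Y\to\mathbb R$ and uniform $m$,*

$$\mathrm{Var}_m\big(\mathbb E_{z\in Z_j}F(m+z)\big)\le4n\,2^{-j}\,\mathbb E_UF^2 .$$

*Proof.* Draw the list at random. By Hoeffding's inequality, the mean of a nontrivial character over the list has square above $4n2^{-j}$ with probability at most $2e^{-2n}$. So some list avoids this for all such characters. Averaging $F$ over the list multiplies each Fourier coefficient by the corresponding mean. Parseval's identity finishes the proof. □

For a nonnegative pair $v=(v_0,v_1)$ write $|v|=v_0+v_1$. For a positive pair $\nu$ let $G_\nu(v)=|v|\,\mathrm{kl}(v_1/|v|,\nu_1/|\nu|)$, with $G_\nu(0)=0$.

**Lemma 5.** *We have $G_\nu(v+v')\le G_\nu(v)+G_\nu(v')$. If $v$ is random and $\eta>0$, with $\mathrm{Var}(v_b)\le\eta^2$ and $\nu_b=\mathbb Ev_b+\eta$ for $b=0,1$, then $\mathbb E\,G_\nu(v)\le4\eta$.*

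*Proof.* The first claim is the log-sum inequality. For the second, (1) gives

$$G_\nu(v)=\sum_bd(v_b,\nu_b)-d(|v|,|\nu|)\le\sum_b(v_b-\nu_b)^2/\eta .$$

Each square has expectation at most $2\eta^2$. □

*Proof of Theorem 4.*

**The metric.** Give weight 1 to the unit vectors and weight $r$ to the members of $Z_1,\ldots,Z_\ell$. Let $\mathcal L(y,g)$ be the least total weight of such vectors summing to $y+g$. This is an integer metric that changes by at most one when a bit is flipped. So all costs lie in $\{0,1\}$.

A sum of weight at most $rn/(8\ell)$ uses at most $n/(8\ell)$ list members and at most $n/8$ unit vectors. The number of such sums is at most

$$(2^{\ell+1})^{n/(8\ell)}\cdot2^{0.55n}\le2^{0.8n}.$$

Hence, if $g$ is uniform and independent of $y$,

$$\Pr\big(\mathcal L(y,g)\le rn/(8\ell)\big)\le2^{-n/5}.\tag{7}$$

**The annotations.** For $m\in Y$, let $P_m$ be the law of $m+z$, where $j$ is uniform in $\{1,\ldots,\ell\}$ and $z$ is uniform in $Z_j$. Its disagreement is at most $2r$. We choose $m$ uniformly at random.

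**The model.** Let $\theta=2^k$ be the least power of two that is at least $4Qn^3$. Fix a question $c$. Put $\lambda=w_c/\mathbb E_Uw_c$, or $\lambda=0$ if $w_c$ is identically zero. Put $\lambda_1=\lambda f_c$ and $\lambda_0=\lambda(1-f_c)$. At scale $j$, call a string $g$

- *light* if $\lambda(g)\le2^j/\theta$,
- *heavy* if $\lambda(g)>2^j\theta$,
- *critical* otherwise.

For $b=0,1$ define the following functions of $m$:

$$v_b=\mathbb E_{j,z}\big[\lambda_b(m+z)\,\mathbf 1[m+z\text{ is light at scale }j]\big],$$
$$v'_b=\mathbb E_{j,z}\big[\lambda_b(m+z)\,\mathbf 1[m+z\text{ is critical at scale }j]\big].$$

Let $\nu_b=\mathbb E_mv_b+1/\ell$ and $h^\circ(c)=\nu_1/|\nu|$. This *default answer* does not depend on $m$. Both $h^\circ(c)$ and $1-h^\circ(c)$ are at least $1/(\ell+2)$, so $\mathrm{kl}(p,h^\circ(c))\le\ln(\ell+2)$ for all $p$.

Say that $m$ *exposes* $c$ if $m+z$ is heavy at scale $j$ for some $j$ and some $z\in Z_j$. By Markov's inequality and a union bound, this has probability at most $\ell/\theta$. The model $h_m$ answers an exposed question with its true value $p_c$ under $P_m$. It answers every other question with $h^\circ(c)$.

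**The regret of one question.** We claim that

$$\mathbb E_{P_m}[w_c]\,\mathrm{kl}(p_c,h_m(c))\le\mathbb E_U[w_c]\,\big(G_\nu(v)+G_\nu(v')\big).\tag{8}$$

If $c$ is exposed, the left side is zero. Otherwise it equals $\mathbb E_U[w_c]\,G_\nu(v+v')$, and Lemma 5 applies.

At scale $j$, the light part of $\lambda_b$ has second moment at most $2^j/\theta$ under $U$. By Lemma 4 and convexity of the variance, $\mathrm{Var}_m(v_b)\le4n/\theta\le1/\ell^2$. Lemma 5 gives $\mathbb E_mG_\nu(v)\le4/\ell$.

Each string is critical at no more than $2k$ scales. So $\mathbb E_m|v'|\le2k/\ell$, and $\mathbb E_mG_\nu(v')\le2k\ln(\ell+2)/\ell$. The mean of (8) over $m$ is therefore at most $\delta\,\mathbb E_U[w_c]$, where

$$\delta=\big(4+2k\ln(\ell+2)\big)/\ell .$$

**A complete run.** Run the reduction with $h^\circ$ and with $h_m$ on the same coins. The first run is independent of $m$. The runs coincide unless the first reads an exposed question, which has probability at most $Q\ell/\theta\le1/(4n^2)$.

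When they coincide, the multiplicities are those of the first run. By (8) and $\sum_ca_c\mathbb E_U[w_c]\le T$, this case contributes at most $T\delta$ to the mean regret. When they differ, the sum defining the regret is at most $T\ln(\ell+2)$. Thus $\mathbb E_mR\le T(\delta+1/\ell)$.

The annotation $m+z$ is uniform and independent of the first run. By (7), the second run has loss at most $rn/(8\ell)$ with probability at most $2^{-n/5}+1/(4n^2)\le1/8$.

By Markov's inequality, this probability exceeds $1/2$ for at most a quarter of all $m$. Likewise, $R$ exceeds $2T(\delta+1/\ell)$ for at most half of them. Any remaining $m$ proves the first claim.

**On-policy reductions.** Now draw $z$ from $Z_\ell$ only. For a question $c$, let $v_1=\mathbb E_zf_c(m+z)$ and $v_0=1-v_1$. By Lemma 4, both have variance at most $\eta^2$, where $\eta=2\sqrt n\,2^{-\ell/2}$.

Put $\nu_b=\mathbb E_mv_b+\eta$, and let the model always answer $\nu_1/|\nu|$. The whole run is independent of $m$. Lemma 5 gives $\mathbb E_mR\le4T\eta$, and (7) applies to the output. Selecting $m$ as before gives $J\ge rn/(16\ell)$ and $R\le8T\eta$. □

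## 5 Related Work

The classical analyses of learning to search (Daumé III et al., 2009; Ross et al., 2011; Ross and Bagnell, 2014; Chang et al., 2015) charge the learner for its errors against the oracle's labels or costs. When the oracle knows an annotation that the input does not determine, this charge includes an irreducible part, which is $n/3$ in Proposition 1. Foster et al. (2024) analyze static oracles under logarithmic loss. Their sample bounds have no explicit horizon but scale with the range of the loss, as (2) does. We know of no earlier regret bound for arbitrary metric losses and annotation distributions that avoids both terms.

It is known that an expert with hidden information can mislead a learner. Choudhury et al. (2018) relate imitation of such an expert to the QMDP approximation, and Huszár (2015) shows that scheduled sampling is inconsistent. Proposition 1(b) is a quantitative instance of this phenomenon for exact oracles. Ortega et al. (2021) and Swamy et al. (2022) study whether a model should treat its own actions as evidence about the expert. The positive results of Swamy et al. require that observations eventually identify the hidden information. In our setting nothing is observed during decoding.

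Sriraman et al. (2026) prove horizon-free guarantees for a clean expert whose action distribution is mixed with noise at each step. Our noise affects whole annotations, and there need not be a clean expert. Di et al. (2026) identify the targets of off-policy and on-policy distillation from several teachers, and bound the divergence from those targets. We bound the task loss.

**Related Oracles and Techniques** Dynamic oracles entered parsing with Goldberg and Nivre (2012). Sabour et al. (2019) train with an exact edit distance oracle. Regressing on per-action costs, as our critic does, goes back at least to Ross and Bagnell (2014) and Bahdanau et al. (2015). Committing to several actions at once is known in robotics as action chunking (Zhao et al., 2023), and our segments are chunks whose ends are set by predicted cost. The default answers in Theorem 4 follow the pattern of statistical query lower bounds (Kearns, 1998). Spreading a distribution over many scales is an idea from lower bounds for conditional sampling (Acharya et al., 2015).

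## 6 Conclusion

A dynamic oracle can support error recovery and ambiguous annotation together, provided the model follows one annotator at a time and restarts when that becomes too costly. The price of a prediction error is then the disagreement between annotators instead of the length of the output. For the reductions of Definition 3, this price is optimal up to logarithmic factors.

Our guarantees transfer regret to risk, and they do not say how small a given architecture can make its regret. Their benchmark $D$ can be up to twice the best achievable risk. The metric in Theorem 4 is not known to have a small transducer. It remains open whether finite state losses such as the edit distance allow the product $D\cdot R$ to be replaced by a sum.

## References

Jayadev Acharya, Clément L. Canonne, and Gautam Kamath. 2015. A chasm between identity and equivalence testing with conditional queries. In *APPROX/RANDOM*.

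Noga Alon and Yuval Roichman. 1994. Random Cayley graphs and expanders. *Random Structures & Algorithms*, 5(2).

Dzmitry Bahdanau et al. 2015. Task loss estimation for sequence prediction. arXiv:1511.06456.

Kai-Wei Chang, Akshay Krishnamurthy, Alekh Agarwal, Hal Daumé III, and John Langford. 2015. Learning to search better than your teacher. In *ICML*.

Sanjiban Choudhury et al. 2018. Data-driven planning via imitation learning. *International Journal of Robotics Research*, 37.

Hal Daumé III, John Langford, and Daniel Marcu. 2009. Search-based structured prediction. *Machine Learning*, 75(3).

Qiwei Di, Xuheng Li, Kaixuan Ji, Chenggong Zhang, Heyang Zhao, and Quanquan Gu. 2026. Understanding off- vs on-policy distillation: A tale of distinct training objectives. arXiv:2609.38666.

Dylan J. Foster, Adam Block, and Dipendra Misra. 2024. Is behavior cloning all you need? Understanding horizon in imitation learning. In *NeurIPS*.

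Yoav Goldberg and Joakim Nivre. 2012. A dynamic oracle for arc-eager dependency parsing. In *COLING*.

Ferenc Huszár. 2015. How (not) to train your generative model: Scheduled sampling, likelihood, adversary? arXiv:1511.05101.

Michael Kearns. 1998. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6).

Michael Luby, Alistair Sinclair, and David Zuckerman. 1993. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 47(4).

Joseph Naor and Moni Naor. 1993. Small-bias probability spaces: Efficient constructions and applications. *SIAM Journal on Computing*, 22(4).

Pedro A. Ortega et al. 2021. Shaking the foundations: Delusions in sequence models for interaction and control. arXiv:2110.10819.

Stéphane Ross and J. Andrew Bagnell. 2010. Efficient reductions for imitation learning. In *AISTATS*.

Stéphane Ross and J. Andrew Bagnell. 2014. Reinforcement and imitation learning via interactive no-regret learning. arXiv:1406.5979.

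Stéphane Ross, Geoffrey Gordon, and J. Andrew Bagnell. 2011. A reduction of imitation learning and structured prediction to no-regret online learning. In *AISTATS*.

Sara Sabour, William Chan, and Mohammad Norouzi. 2019. Optimal completion distillation for sequence learning. In *ICLR*.

Ved Sriraman, Peihan Liu, Daniel Hsu, and Adam Block. 2026. Behavior cloning is not all you need: The optimality of on-policy distillation for noisy expert feedback. arXiv:2606.30923.

Gokul Swamy, Sanjiban Choudhury, J. Andrew Bagnell, and Zhiwei Steven Wu. 2022. Sequence model imitation learning with unobserved contexts. In *NeurIPS*.

Christoph Teichmann and Antoine Venant. 2021. Generic oracles for structured prediction. In *IWPT*, pages 1–12.

Tony Z. Zhao, Vikash Kumar, Sergey Levine, and Chelsea Finn. 2023. Learning fine-grained bimanual manipulation with low-cost hardware. In *Robotics: Science and Systems*.
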